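# Multi-View Independent Component Analysis with Causally Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) is often applied to transcriptome data with the genes acting as independent samples, and its output is then used to infer how the genes depend on each other. We study noisy multi-view ICA with shared and individual sources when the samples are linked by an unknown linear causal network of bounded degree. Only one data matrix per view is observed. We prove that the directed network on $N$ genes can be recovered exactly, with high probability, from polylogarithmically many super-Gaussian sources. The mixing matrices are arbitrary invertible matrices and may even depend on the sources. No condition number bound, correlation decay or faithfulness is assumed. The same data determine the number of shared sources, the noise level, and every source once the network is regressed out. The mixing matrices are determined up to a low-rank term, and an example shows how such a term arises. The result is asymptotic and information-theoretic.

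## 1 Introduction

Independent component analysis (ICA) recovers independent latent signals from linear mixtures of them (Comon, 1994). In transcriptomics the mixtures are experiments, the latent signals are biological processes, and the *samples* over which ICA averages are the genes. Pandeva and Forré (2023) carried this setting over to several laboratories. Their model, ShIndICA, gives each view its own mixing matrix and a combination of shared and individual sources. They show that the distribution of one sample determines the mixing matrices, the number of shared sources and the noise level.

The purpose of this data integration is to learn gene regulation. ShIndICA is fitted as though the genes were independent, and its output is passed to a method that estimates their dependence. If the second step has anything to find, the premise of the first is false. Each view then supplies a single matrix with dependent rows and dependent columns. Do such data determine the regulatory network, including the directions of its edges?

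The two halves of this question obstruct each other. Directions in a linear model are visible through non-Gaussianity (Shimizu et al., 2006), which mixing washes out, so one would like to unmix first. Unmixing needs many nearly independent genes, but even a directed path can make almost all columns of the data nearly parallel.

**Summary.** We let the ShIndICA model generate the innovations of a sparse causal network on the genes. We call a representation of the data *regular* if its innovations satisfy a list of inequalities that independent variables satisfy with high probability. We then prove that any two regular representations of the same matrix have the same directed graph. The main step shows that the harmful part of the discrepancy between two such representations lies in the span of a few genes. These genes can be chosen to avoid any one gene under study.

**Contributions.**

1. We prove exact recovery of a causal graph from a single matrix of arbitrarily mixed samples, without spectral assumptions.
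2. We recover the residual sources, uniformly over all sources and all genes.
3. We give a consistent rule for selecting the shared sources when the samples are dependent.
4. We identify the mixing matrices up to a term of polylogarithmic rank.

## 2 Problem Formalization

Fix an integer $\Delta\ge1$ and a number $\theta\in(0,1)$. For views $d=1,\dots,D$ and genes $j=1,\dots,N$ we observe vectors $x_d^j\in\mathbb R^{k_d}$ with

$$
\boxed{\;x_d^j=\sum_{i\in \mathrm{pa}(j)}\beta_{ij}\,x_d^i+\tau_jA_d\,e_d^j,\qquad e_d^j=\frac{\tilde s_d^j+\epsilon_d^j}{\sqrt{1+\sigma^2}}\;}\tag{1}
$$

under the following assumptions.

1. The vector $\tilde s_d^j=(s_0^j,s_d^j)$ consists of $c$ shared and $k_d-c$ individual sources, each of mean $0$ and variance $1$. The noise is $\epsilon_d^j\sim\mathcal N(0,\sigma^2I)$, where $\theta\le\sigma\le1/\theta$.
2. All coordinates of all $s_0^j$, $s_d^j$ and $\epsilon_d^j$ are mutually independent.
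3. Every coordinate $e$ of every $e_d^j$ satisfies $\mathbb E\exp(\theta|e|)\le2$ and $\theta\le\mathbb Ee^4-3\le1/\theta$. The distributions are unknown and may differ between sources and between genes.
4. The parent sets $\mathrm{pa}(j)$ form a directed acyclic graph $\mathcal G$ with in- and out-degrees at most $\Delta$. The scales $\tau_j$ are positive, and $\theta\le|\beta_{ij}|\tau_i/\tau_j\le1/\theta$ on every edge. The graph, weights and scales are non-random.
5. Each $A_d\in\mathbb R^{k_d\times k_d}$ is invertible. It may depend on the sources and the noise.

With no edges and equal scales, (1) is the ShIndICA equation. The bounds in Assumption 4 keep each edge from being absent or deterministic. They still allow the correlation matrix of the genes to have a condition number exponential in $N$. Assumption 5 covers any invertible linear preprocessing of a view, such as whitening.

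Consider one view and drop the index $d$. Collecting the genes as columns turns (1) into
$$X\Gamma=AE,\qquad \Gamma_{jj}=1/\tau_j,\quad \Gamma_{ij}=-\beta_{ij}/\tau_j\ \ (i\in\mathrm{pa}(j)),\tag{2}$$
with all other entries of $\Gamma$ zero. Let $Z=A^{-1}X=E\Gamma^{-1}$ be the unmixed data. Write $g_i$ for the $i$-th row of $\Gamma$ and put
$$r_i=g_i/\|g_i\|,\qquad R_i=Er_i\in\mathbb R^k .$$
The column $R_i$ is the standardized residual of $Z_i$ after population linear regression on all other genes. We call the rows of $R=(R_1,\dots,R_N)$ the *residual sources*. If there are no edges, they are the normalized noisy sources themselves.

## 3 Identifiability Results

Classical identifiability theorems assume that the distribution of the observations is known. That assumption is of little use here, because the random matrix $X_d$ is drawn only once. We therefore prove identifiability from the single realization.

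**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For all $\Delta,\theta,D$ there are an estimator, an integer $N_0$ and a sequence $\varepsilon_N\to0$ such that, if $N\ge N_0$ and*
$$(\log N)^{100C}\le k_d\le N^{1/16}\qquad(d=1,\dots,D),\tag{3}$$
*then with probability at least $1-1/N$ the following hold for all choices of $A_1,\dots,A_D$ simultaneously.*

1. *The estimated directed graph equals $\mathcal G$, and $|\hat\beta_{ij}/\beta_{ij}-1|\le\varepsilon_N$ on every edge.*
2. *There are signed permutation matrices $\Pi_d$ such that every row and every column of $\hat R_d-\Pi_dR_d$ has root mean square at most $k_d^{-1/20}$.*
3. *For some $t_d>0$ we have $\hat A_d^{-1}A_d=t_d(\Pi_d+F_d+H_d)$, where each row of $F_d$ has Euclidean norm at most $k_d^{-1/20}$ and $\operatorname{rank}H_d\le(\log N)^C$.*
4. *If $D\ge2$, then $\hat c=c$, and the shared sources are correctly labelled and matched across views. If also $c\ge1$, then $|\hat\sigma-\sigma|\le\varepsilon_N$.*

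Since $A_d$ is arbitrary, part 1 says that the linear span of polylogarithmically many independent draws from the causal model determines the whole directed graph. The individual draws are not needed.

Non-Gaussianity is essential for part 1, because the direction of an isolated edge between two Gaussian variables is not identifiable. Parts 2–4 use neither acyclicity nor the bounds on the weights. They hold for any invertible $\Gamma$ with at most $\Delta+1$ nonzero entries in each row and column, and so also for networks with feedback.

Theorem 3.1 follows from Theorem 4.1 and Proposition 4.2 below, together with the argument in Section 5.

## 4 Regular Representations

We again work with one view, and put
$$L=\log N,\qquad K=(\Delta+1)^2,\qquad \rho=\lceil L^2\rceil,\qquad \lambda_m=(mL)^{12}.$$

A *representation* of $X\in\mathbb R^{k\times N}$ consists of

- an invertible matrix $A$,
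- an invertible matrix $\Gamma$ with at most $\Delta+1$ nonzero entries in each row and column, and
- numbers $\kappa_{aj}\in[\theta,1/\theta]$ for $a\le k$ and $j\le N$.

It defines $E=A^{-1}X\Gamma$, and then $Z$, $g_i$, $r_i$ and $R$ as in Section 2. It is *causal* if $\Gamma$ has the form (2) and satisfies Assumption 4. In the true representation, $\kappa_{aj}=\mathbb EE_{aj}^4-3$.

Let $h_j$ be the $j$-th column of $\Gamma^{-1}$, so that $Z_j=Eh_j$ and $\langle g_i,h_j\rangle=\mathbf 1\{i=j\}$. A vector $v\in\mathbb R^N$ is *$m$-sparse* if it is a combination of at most $m$ of the $h_j$. It is orthogonal to $r_i$ exactly when this combination omits $h_i$. Define
$$J_i=\operatorname{supp}g_i,\qquad U_i=\{j:J_j\cap J_i\ne\emptyset\}.$$
Then $i\in U_i$ and $|U_i|\le K$. The identity $g_i=\sum_{j\in U_i}\langle g_i,g_j\rangle h_j$ shows that $r_i$ is $K$-sparse. Finally, put
$$\mathrm W(v_1,\dots,v_4)=\langle v_1,v_2\rangle\langle v_3,v_4\rangle+\langle v_1,v_3\rangle\langle v_2,v_4\rangle+\langle v_1,v_4\rangle\langle v_2,v_3\rangle,$$
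$$\kappa_a=\frac1N\sum_{l,j}\kappa_{aj}\,r_l(j)^4\in\Big[\frac{\theta}{\Delta+1},\frac1\theta\Big].$$

A representation is **regular** if it satisfies the following three conditions. For a matrix, $\|\cdot\|$ denotes the operator norm.

**(R1) Averages over sources.** For all $m\ge1$ and all $m$-sparse unit vectors $v_1,\dots,v_4$,
$$\|Ev_1\|_\infty\le\lambda_m,\qquad |\langle Ev_1,Ev_2\rangle-k\langle v_1,v_2\rangle|\le\lambda_m\sqrt k,$$
$$\Big|\sum_a\prod_{t=1}^4(Ev_t)_a-k\,\mathrm W(v_1,\dots,v_4)-\sum_{a,j}\kappa_{aj}\prod_{t=1}^4v_t(j)\Big|\le\lambda_m\sqrt k .$$

**(R2) Averages over genes.** For all standard basis vectors $u_1,\dots,u_4$ of $\mathbb R^k$, the following hold with error at most $N^{-1/4}$:
$$\frac1N\sum_l\langle u_1,R_l\rangle\langle u_2,R_l\rangle\approx\langle u_1,u_2\rangle,$$
$$\frac1N\sum_l\prod_{t=1}^4\langle u_t,R_l\rangle\approx\mathrm W(u_1,\dots,u_4)+\sum_a\kappa_a\prod_{t=1}^4u_t(a).$$

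**(R3) Changes of metric.** For every $G\in\mathbb R^{k\times k}$, all but at most $N^{3/4}$ genes $l$ satisfy:

- (a) $|R_l^\top GR_l-\operatorname{tr}G|\le\lambda_1\|G\|_F$.
- (b) $|R_l^\top GEv|\le\lambda_m\sqrt k\,\|G\|\,\|v\|$ for all $m$ and all $m$-sparse $v\perp r_l$.
- (c) If $G$ is an orthogonal projection of rank $\rho$, then $\|G(R_l+Ev)\|\ge1$ for all $2K$-sparse $v\perp r_l$.

The following deterministic statement is proved in Appendix A.

**Theorem 4.1.** *Let $N\ge N_0(\Delta,\theta)$, let $k$ satisfy (3), and suppose that $X$ has two regular representations,*
$$AE\,\Gamma^{-1}=X=\hat A\hat E\,\hat\Gamma^{-1}.$$
*Then parts 2 and 3 of Theorem 3.1 hold for this pair. If both representations are causal, part 1 holds as well.*

The next proposition is proved in Appendix B.

**Proposition 4.2.** *Under (1) and (3), for large $N$, the true representation of each view is regular with probability at least $1-N^{-2}$. For each pair $d\ne d'$, with probability at least $1-N^{-2}$,*
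$$\max_{a,b}\Big|\frac1N(R_dR_{d'}^\top)_{ab}-\frac{\mathbf 1\{a=b\le c\}}{1+\sigma^2}\Big|\le N^{-1/4}.\tag{4}$$

**The estimator** returns any regular causal representation of each view, and reads the graph and weights from the first view. For networks with feedback, drop the word "causal". The conditions are semialgebraic, so a measurable choice exists. The events in Proposition 4.2 do not involve the mixing matrices. Parts 1–3 of Theorem 3.1 therefore follow.

## 5 Model Selection

Declare source $a$ of view $d$ and source $b$ of view $d'$ to be the same shared source if
$$\Big|\frac1N(\hat R_d\hat R_{d'}^\top)_{ab}\Big|>\frac{\theta^2}4 .$$
Let $\hat c$ be the number of such pairs for two fixed views.

The row bounds in part 2, (R2) and the Cauchy–Schwarz inequality show that the entries of $\hat R_d\hat R_{d'}^\top/N$ differ from those of $\Pi_dR_dR_{d'}^\top\Pi_{d'}^\top/N$ by $o(1)$, uniformly. By (4), the entries belonging to shared sources have absolute value $(1+\sigma^2)^{-1}+o(1)$, and all others are $o(1)$. Since $(1+\sigma^2)^{-1}\ge\theta^2/2$, the rule selects exactly the correct pairs. Equating the absolute value of any selected entry with $(1+\hat\sigma^2)^{-1}$ estimates $\sigma$. This proves part 4.

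## 6 Related Work

The multi-view ICA models of Richard et al. (2020, 2021) and Pandeva and Forré (2023) treat the samples as independent. The closest earlier work is that of Pandeva et al. (2024), who let each source be a multivariate $t$ vector over the genes. They prove that the *distribution* of the data matrices determines the dispersion matrix up to scale. Their network is undirected, and their theorem does not address recovery from one realization. Virta et al. (2017) study independent entries mixed on both sides, as in (2), but observe many independent matrices.

For linear non-Gaussian acyclic models, Shimizu et al. (2006) prove identifiability and Wang and Drton (2020) prove high-dimensional consistency. Both use independent samples. In multi-view causal discovery (Heurtebise et al., 2025), the graph is on the coordinates of a view and the samples are not mixed.

Methods for graphs with dependent samples usually restrict the dependence. Zhou (2014) and Hornstein et al. (2019) use sparsity and spectral conditions, and Chen and Zhou (2026) use a block structure. Shah et al. (2020) estimate a covariance matrix from the row space of the data under latent confounding. Guarantees without condition numbers are known for undirected Gaussian graphs, from independent samples (Misra et al., 2020; Kelner et al., 2020) and from a Glauber trajectory (Shen et al., 2026). We know of no earlier guarantee for edge directions under arbitrary mixing of the samples.

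Our proof borrows several tools:

- maximal-volume selection (Goreinov and Tyrtyshnikov, 2001);
- the cubic contrast of FastICA (Hyvärinen and Oja, 1997);
- Jennrich's uniqueness theorem (Harshman, 1970);
- the uniqueness of a triangular ordering, as used by Shimizu et al. (2006);
- symmetrization (Vapnik and Chervonenkis, 1971).

## 7 Examples

**The low-rank term.** Take the path $Z_1=E_1$, $Z_j=2Z_{j-1}+E_j$, with $k$ as in (3). With high probability $\|E_j\|\le2\sqrt k$ for all $j$. The vector $w=2^{-N}Z_N$ then satisfies $\|2^{-j}Z_j-w\|\le2^{1-j}\sqrt k$.

Choose $u$ of norm $2^{k/8}$ orthogonal to $w,E_1,\dots,E_{\lfloor k/2\rfloor}$, and set
$$\hat A=A(I+wu^\top),\qquad \hat\beta_{j-1,j}=2-2^{1-j}u^\top E_j .$$
These parameters represent the same $X$, with $\hat E_1=E_1$ and
$$\hat E_j-E_j=(u^\top E_j)(I-wu^\top)(2^{1-j}Z_{j-1}-w)\qquad(j\ge2).$$
For large $k$, all weights and all innovations of the two representations agree to within $2^{-k/5}$. Yet $\hat A^{-1}A=I-wu^\top$ differs from the identity by a rank-one matrix of norm $2^{k/8}\|w\|$. So even exponentially accurate knowledge of the weights and innovations does not control the mixing matrix, although Theorem 3.1 recovers the graph.

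**Unbounded degree.** Let $X=AE$ come from the empty graph, and take $u\perp E_1$. With $\hat A=A(I-E_1u^\top)$ we have $X_j=(u^\top E_j)X_1+\hat AE_j$ for every $j$. The same data thus also arise from a star centred at gene 1, with identical innovations. Uniqueness of representations needs a restriction that excludes this.

**The number of sources.** Some upper bound on $k$ is necessary, because for $k=N$ the choice $A=Z^{-1}$ gives $X=I$.

A lower bound of order $\log N$ is necessary even for one view with $A=I$. Take Laplace sources and the $N-1$ graphs with a single edge $1\to j$ of weight one. The log-density of the innovations is Lipschitz, so each model has Kullback–Leibler divergence $O(k)$ from the empty graph. Fano's inequality then rules out recovery when $k=o(\log N)$.

## 8 Discussion

We have shown that the dependence between genes, which invalidates the usual justification of ICA, can itself be recovered from the mixed data, with its directions. The distinction between shared and individual sources survives as well.

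The result has clear limits. The estimator is a search over representations, and we give no efficient algorithm. The exponents in (3) are not optimized, so the theorem does not provide usable sample sizes. The noise enters with the sources, as in ShIndICA, and is not added after the network. Regulators with very many targets are excluded. It remains open whether $O(\log N)$ sources and polynomial time suffice.

## A Identifiability Results

We need two standard lemmas.

**Lemma A.1.** *If finitely many vectors lie within distance $t$ of a subspace of dimension $\rho$, then they all lie within distance $(\rho+1)t$ of the span of at most $\rho$ of them.*

*Proof.* Project the vectors onto the subspace. Among the projections, choose a basis of their span with maximal volume. By Cramér's rule, every projection has coefficients of absolute value at most $1$ in this basis. Use the same coefficients for the original vectors. ∎

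**Lemma A.2.** *If $\sum_jw_j^{\otimes3}=\sum_j\hat w_j^{\otimes3}$ and each of the two families of real vectors is linearly independent, then the families agree up to order.*

*Proof.* Contracting the tensor with arbitrary vectors produces exactly $\operatorname{span}\{w_jw_j^\top\}$. The rank-one elements of this space are the nonzero multiples of the $w_jw_j^\top$. So $\hat w_j=t_jw_j$ after reordering, and independence gives $t_j^3=1$. ∎

### A.1 Proof of Theorem 4.1

**Conventions.** We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le L^{C'}b$ for an absolute constant $C'$ and all $N\ge N_0(\Delta,\theta)$. Only finitely many exponents $C'$ occur. None depends on the constant $C$ in (3), and we take $C$ larger than all of them. Put $\delta=k^{-1/4}$. Hats refer to the second representation, and "by symmetry" means exchanging the two.

By (R1), $\|R_l\|^2=k+\tilde O(\sqrt k)$ and $\|R_l\|_\infty\lesssim1$ for every $l$. Suppose that $|T|\lesssim1$ and that $z$ lies in the span of the columns $Z_T$. Then $z=Ev$ for some $v\in\operatorname{span}\{h_j:j\in T\}$, and (R1) gives
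$$\|v\|\le\frac{2\|z\|}{\sqrt k},\qquad \|z\|_\infty\lesssim\frac{\|z\|}{\sqrt k},\qquad |\langle R_l,z\rangle|\lesssim\|z\|\quad(l\notin T).\tag{5}$$
In particular, for $l\notin T$ the projection of $R_l$ onto $\operatorname{span}Z_T$ has norm $\lesssim1$.

We maintain a set $\Omega$ of genes, initially all of them. Whenever we apply (R3), we delete the exceptional genes from $\Omega$. In total $O(N^{3/4})$ genes will be deleted. Write $\operatorname{av}$ for the average over $l\in\Omega$. Since $N^{-1/4}\le k^{-4}$, multilinearity shows that both formulas in (R2) hold for $\operatorname{av}$ and arbitrary vectors $u_t$, with error $\tilde O(k^{-2})\prod_t\|u_t\|$. We use (R2) in this form.

Let $M=\hat A^{-1}A$, so that $\hat Z=MZ$. Put
$$\alpha_l=\|\hat g_l\|/\|g_l\|,\qquad T_l=(U_l\cup\hat U_l)\setminus\{l\}.$$
In the expansion of $r_l$, the coefficient of $h_l$ is $\|g_l\|$. Hence
$$\hat R_l=M(\alpha_lR_l+Y_l),\qquad Y_l\in\operatorname{span}Z_{T_l}.\tag{6}$$
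Exchanging the representations replaces $M,\alpha_l,Y_l$ by $M^{-1},\alpha_l^{-1},-\alpha_l^{-1}MY_l$. Multiplying $\hat A$ and $\hat\Gamma$ by a common positive number changes neither $\hat R$, the weights, nor regularity. We may therefore assume that $1$ is a median of the $\alpha_l$.

**Step 1. All but a few singular values of $M$ are moderate.**

Let $\mu_1\ge\dots\ge\mu_k$ be the singular values of $M$. Let $G$ and $\hat G$ project onto its top $\rho$ right and left singular vectors, respectively. For $l\in\Omega$, (6) and (R3)(c) give
$$\|\hat G\hat R_l\|\ge\mu_\rho\alpha_l\|G(R_l+Y_l/\alpha_l)\|\ge\mu_\rho\alpha_l .$$
The left side is $\lesssim1$ by (R3)(a). So $\mu_\rho\alpha_l\lesssim1$, and by symmetry $(\mu_{k+1-\rho}\alpha_l)^{-1}\lesssim1$.

The set $\Omega$ contains genes with $\alpha_l\ge1$ and genes with $\alpha_l\le1$. Also $\mu_{k+1-\rho}\le\mu_\rho$. It follows that
$$\mu_\rho\lesssim1,\qquad\mu_{k+1-\rho}^{-1}\lesssim1,\qquad\alpha_l+\alpha_l^{-1}\lesssim1\quad(l\in\Omega).\tag{7}$$
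Thus each of $M$ and $M^{-1}$ is the sum of a matrix of rank at most $\rho$ and a matrix of norm $\lesssim1$.

**Step 2. A few genes absorb the large errors.**

Fix an arbitrary gene $i$ for Steps 2–5, and delete $\{i\}\cup T_i$ from $\Omega$. Then $i\notin T_l$ for $l\in\Omega$.

For a set $B$ of genes, let $P$ and $\hat P$ be the orthogonal projections onto $(\operatorname{span}Z_B)^\perp$ and $(\operatorname{span}\hat Z_B)^\perp$. Put
$$Q=\hat PM,\qquad\hat Q=PM^{-1}.$$
Since $M$ maps $\operatorname{span}Z_B$ onto $\operatorname{span}\hat Z_B$, we have $Q=QP$. We claim that there is a set $B$ with $T_i\subseteq B$, $i\notin B$ and $|B|\lesssim1$ such that
$$\|QY_l\|+\|PY_l\|\lesssim k^{1/4}\qquad(l\in\Omega).\tag{8}$$
Throughout, we delete the elements of $B$ from $\Omega$.

By (7), the vectors $MY_l=\hat R_l-\alpha_lMR_l$, $l\in\Omega$, lie within $\tilde O(\sqrt k)$ of a subspace of dimension $\rho$. The same holds for the vectors $Y_l=M^{-1}\hat R_l-\alpha_lR_l$. Apply Lemma A.1 to both families. Let $B$ be the union of $T_i$ and the sets $T_l$ of the selected genes. This gives (8) with $\sqrt k$ in place of $k^{1/4}$.

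To improve the bound, let $P_0$ project onto the orthogonal complement of the top $\rho$ left singular vectors of $Q$. Then $\|P_0Q\|\le\mu_\rho\lesssim1$. From $QY_l=\hat P\hat R_l-\alpha_lQR_l$ we get
$$\|P_0QY_l\|^2=\hat R_l^\top(\hat PP_0)(QY_l)-\alpha_lR_l^\top(Q^\top P_0Q)(PY_l).$$
Here $QY_l\in\operatorname{span}\hat Z_{B\cup T_l}$ and $PY_l\in\operatorname{span}Z_{B\cup T_l}$, and $l\notin B\cup T_l$. So (R3)(b) and (5) apply to the first term in the second representation, and to the second term in the first. They give
$$\|P_0QY_l\|^2\lesssim\|QY_l\|+\|PY_l\|\lesssim\sqrt k .$$
Hence the vectors $QY_l$ lie within $\tilde O(k^{1/4})$ of a subspace of dimension $\rho$. By symmetry, so do the vectors $PY_l$.

Apply Lemma A.1 to these two families and add the sets $T_l$ of the selected genes to $B$. The enlarged set satisfies (8). From now on $P,\hat P,Q,\hat Q$ refer to it.

**Step 3. The matrix $Q$ maps typical residuals to residuals.**

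By (5), (6) and (8),
$$\|\alpha_lQR_l-\hat R_l\|\lesssim k^{1/4}\qquad(l\in\Omega).\tag{9}$$
For a unit vector $u$, (R2), (7) and (9) give
$$\|Q^\top u\|^2\le2\operatorname{av}\langle u,QR_l\rangle^2\lesssim\sqrt k .$$
Therefore $\|Q^\top Q\|_F^2\le\rho\|Q\|^4+k\mu_\rho^4\lesssim k$. Now (R3)(a) yields $\|QR_l\|^2=\|Q\|_F^2+\tilde O(\sqrt k)$.

Comparing with (9), we find $\alpha_l^2\|Q\|_F^2=k(1+\tilde O(\delta))$ for $l\in\Omega$. The median normalization then forces $\alpha_l=1+\tilde O(\delta)$ on $\Omega$. So (9) also holds without the factor $\alpha_l$.

The vector $QR_l-\hat R_l$ lies in the span of the columns of $\hat Z$ indexed by $B\cup T_l\cup\{l\}$, a set that omits $i$. By (5), for $l\in\Omega$,
$$QR_l=\hat R_l+\hat Ew_l,\qquad \|w_l\|\lesssim\delta,\qquad\|\hat Ew_l\|_\infty\lesssim\delta,\qquad w_l\perp\hat r_i,\tag{10}$$
where $w_l$ is $\tilde O(1)$-sparse in the second representation. The symmetric statement holds for $\hat Q\hat R_l-R_l$.

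**Step 4. The rows of $Q$ are close to those of a signed permutation.**

Let $Q_a$ be row $a$ of $Q$. By (10), uniformly in $a$, $b$ and $l\in\Omega$,
$$\hat R_{al}=\langle Q_a,R_l\rangle+\tilde O(\delta),\qquad R_{bl}=\langle\hat Q_b,\hat R_l\rangle+\tilde O(\delta).\tag{11}$$
Compute second and fourth moments of these expressions with (R2). This gives
$$\|Q_a\|^2=1+\tilde O(\delta),\qquad\hat Q_{ba}=Q_{ab}+\tilde O(\delta),\qquad\hat\kappa_a=\sum_b\kappa_bQ_{ab}^4+\tilde O(\delta).\tag{12}$$
The middle relation comes from evaluating $\operatorname{av}\hat R_{al}R_{bl}$ in both ways.

Next consider the empirical fourth cumulant of $(\hat R_{al},\hat R_{al},R_{bl},R_{b'l})$, by which we mean their fourth moment under $\operatorname{av}$ minus the three products of second moments. Evaluating it with each of the two relations in (11) gives
$$\kappa_bQ_{ab}^2\,\mathbf 1\{b=b'\}=\hat\kappa_aQ_{ab}Q_{ab'}+\tilde O(\delta).\tag{13}$$

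Let $b=\pi(a)$ maximize $|Q_{ab}|$. By (12), this maximum is bounded below by a positive constant depending only on $\Delta$ and $\theta$. Taking $b'=b$ in (13) gives $\hat\kappa_a=\kappa_b+\tilde O(\delta)$. Taking $b'\ne b$ gives $|Q_{ab'}|\lesssim\delta$, and hence $\sum_{b'\ne b}Q_{ab'}^4\lesssim\delta^2$. Returning to (12), we obtain
$$|Q_{a\pi(a)}|=1+\tilde O(\delta),\qquad\sum_{b\ne\pi(a)}Q_{ab}^2\lesssim\delta,\qquad\hat\kappa_a=\kappa_{\pi(a)}+\tilde O(\delta).\tag{14}$$

Let $\Pi$ have the entries $\Pi_{a\pi(a)}=\operatorname{sign}Q_{a\pi(a)}$ and zeros elsewhere. By (11), (14) and (R2),
$$\frac1N\sum_{l=1}^N\big(\hat R_{al}-(\Pi R)_{al}\big)^2\lesssim\delta\qquad\text{for every }a.\tag{15}$$
The deleted genes contribute only $\tilde O(N^{-1/4})$ to this average.

The rows of $R/\sqrt N$ are nearly orthonormal, and so are those of $\hat R/\sqrt N$. So (15) implies that $\pi$ is a permutation, and it characterizes $\Pi$ uniquely. In particular, $\Pi$ does not depend on the gene $i$, and the symmetric argument produces $\Pi^\top$.

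Equation (15) is the row bound in part 2. Part 3 follows from (14) and the decomposition
$$M=\Pi+(Q-\Pi)+(I-\hat P)M,$$
whose last term has rank at most $|B|$.

**Step 5. The residuals agree at the fixed gene $i$.**

The bounds so far control typical genes. To treat gene $i$, we compare its inner products with the typical residuals. Put $x=R_i$, $y=\hat R_i$ and $u=Q^\top y$. By (10) and (R1),
$$\langle u,R_l\rangle=\langle y,\hat R_l\rangle+\tilde O(\sqrt k\,\delta)\qquad(l\in\Omega).\tag{16}$$
Averaging squares gives $\|u\|^2=k(1+\tilde O(\delta))$.

Since $T_i\subseteq B$, equation (6) gives $\alpha_iQx=\hat Py$. Since $i\notin B$, (5) then gives
$$\alpha_i\langle u,x\rangle=\|\hat Py\|^2=k(1+\tilde O(\delta)).$$
The Cauchy–Schwarz inequality yields $\alpha_i\ge1-\tilde O(\delta)$. By symmetry the same holds for $1/\alpha_i$. Hence
$$\alpha_i=1+\tilde O(\delta),\qquad\|u-x\|^2\lesssim k\delta.\tag{17}$$
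Together with (16) and (R2), this gives
$$\operatorname{av}\big(\langle y,\hat R_l\rangle-\langle x,R_l\rangle\big)^2\lesssim k\delta.\tag{18}$$

Let $\phi(t)=t^3-3t$ act coordinatewise, and put
$$f_l=\langle y,\phi(\hat R_l)\rangle,\qquad f_l'=\langle y,\phi(QR_l)\rangle=\langle y,\phi(\hat E\hat r_l+\hat Ew_l)\rangle .$$
Expand both expressions multilinearly and apply (R1) to each term.

- Every second-order main term and every term of $\mathrm W$ vanishes, because $\hat r_i$ is orthogonal to both $\hat r_l$ and $w_l$.
- Every kurtosis term containing $\hat r_l$ vanishes, because $\hat r_i$ and $\hat r_l$ have disjoint supports.
- The only remaining main term is $\sum_{a,j}\hat\kappa_{aj}\hat r_i(j)w_l(j)^3=\tilde O(k\delta^3)=\tilde O(\sqrt k\,\delta)$.

The error from (R1) is $\tilde O(\sqrt k)$ for terms without $w_l$, and $\tilde O(\sqrt k\,\delta)$ for terms containing it. Thus $|f_l|\lesssim\sqrt k$ and $|f_l'-f_l|\lesssim\sqrt k\,\delta$. Using (18) and the Cauchy–Schwarz inequality,
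$$\operatorname{av}f_l\langle y,\hat R_l\rangle=\operatorname{av}f_l'\langle x,R_l\rangle+\tilde O(k\sqrt\delta).\tag{19}$$

We evaluate each side with (R2) in its own representation. Up to $\tilde O(1)$, the left side is $\sum_a\hat\kappa_ay_a^2$, and the average on the right is
$$\sum_ay_a\Big[\sum_b\kappa_bQ_{ab}^3x_b+3(\|Q_a\|^2-1)(Qx)_a\Big].$$
We have $\|x\|_\infty,\|y\|_\infty\lesssim1$ and $\|Qx\|\lesssim\sqrt k$. By (12) and (14), the last display therefore equals $\sum_a\hat\kappa_ay_a(\Pi x)_a+\tilde O(k\delta)$. So (19) becomes
$$\sum_a\hat\kappa_a\,y_a\big(y_a-(\Pi x)_a\big)=\tilde O(k\sqrt\delta).$$
By symmetry and the last relation in (14), the same holds with $y$ and $\Pi x$ exchanged. Adding the two estimates, and using $\hat\kappa_a\ge\theta/(\Delta+1)$, gives
$$\frac1k\|\hat R_i-\Pi R_i\|^2\lesssim k^{-1/8}.\tag{20}$$
The gene $i$ was arbitrary, and $L^Ck^{-1/16}\le k^{-1/20}$ by (3). This completes part 2.

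**Step 6. The graphs agree.**

Suppose now that both representations are causal. Define $\gamma_j\in\mathbb R^N$ by $\gamma_j(i)=r_i(j)$. Its support is the family $\mathrm{fa}(j)=\{j\}\cup\mathrm{pa}(j)$. By Assumption 4, its nonzero entries have absolute value between $\theta/\sqrt{1+\Delta/\theta^2}$ and $1$. Put
$$\mathcal K=\sum_j\bar\kappa_j\gamma_j^{\otimes4},\qquad\bar\kappa_j=\frac1k\sum_a\kappa_{aj}.$$

By (R1), the entry $\mathcal K_{i_1i_2i_3i_4}$ is within $\tilde O(k^{-1/2})$ of the empirical fourth cumulant of the columns $R_{i_1},\dots,R_{i_4}$, now taken over the $k$ sources. This cumulant is invariant under signed permutations of the sources. The bound (20) and the bounds on the entries of $R$ and $\hat R$ therefore give
$$\max_{i_1,\dots,i_4}\big|\mathcal K_{i_1i_2i_3i_4}-\hat{\mathcal K}_{i_1i_2i_3i_4}\big|\lesssim k^{-1/16}.\tag{21}$$

The full family $(\gamma_j)$ may be very badly conditioned, so we decompose one slice at a time. The slice of $\mathcal K$ with first index $i$ is
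$$\sum_{j\in J_i}\omega_j^{\otimes3},\qquad\omega_j=(\bar\kappa_j\gamma_j(i))^{1/3}\gamma_j .$$
It involves at most $\Delta+1$ vectors, all supported in $U_i$. Their nonzero entries are bounded above and away from zero. Any vectors with exactly these supports are linearly independent, because $j$ is the last element of $\mathrm{fa}(j)$ in a topological order.

We claim that, for large $N$ and uniformly in $i$, the vectors $\omega_j$ and $\hat\omega_j$ can be matched bijectively so that matched vectors have equal supports and are at distance $o(1)$.

Otherwise, take a sequence of counterexamples with $N\to\infty$. Relabel the at most $2K$ coordinates in $U_i\cup\hat U_i$. Pass to a subsequence on which the numbers of vectors and their supports are constant and all vectors converge. The limits keep their supports, so both limiting families are linearly independent. By (21), their sums of cubes agree. Lemma A.2 shows that the limiting families coincide, which is a contradiction.

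Thus the two graphs have the same collection of families. Distinct genes in an acyclic graph have distinct families, so $\widehat{\mathrm{fa}}(j)=\mathrm{fa}(\nu(j))$ for a permutation $\nu$ of the genes. Since $j\in\mathrm{fa}(\nu(j))$, the gene $\nu(j)$ never precedes $j$ in a topological order of the first graph. A permutation with this property is the identity. Hence the directed graphs are equal.

Finally,
$$\beta_{ij}=-\frac{\gamma_j(i)}{\gamma_j(j)}\cdot\frac{\|g_i\|}{\|g_j\|}.$$
The first ratio agrees between the representations up to a factor $1+o(1)$, by the matching. So does the second, by (17). This proves part 1. ∎

## B Regularity of the True Representation

We use two published results.

- For martingale differences $\xi_t$ and $q\ge2$, we have $\|\sum_t\xi_t\|_{L^q}\le q\,(\sum_t\|\xi_t\|_{L^q}^2)^{1/2}$. This is the square function inequality of Burkholder (1988) followed by Minkowski's inequality.
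- A collection of $m$ real polynomials of degree at most $e$ in $n$ variables has at most $(O(em))^n$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

### B.1 Proof of Proposition 4.2

Constants in $O(\cdot)$ may depend on $\Delta$ and $\theta$.

**Moment bounds.** Assumption 3 gives $\|E_{aj}\|_{L^q}=O(q)$. Fix unit vectors $v,v'\in\mathbb R^N$, a vector $f\in\mathbb R^k$ and a matrix $G$. Burkholder's inequality gives
$$\|(Ev)_a\|_{L^q}=O(q^2),\qquad\|\langle f,Ev\rangle\|_{L^q}=O(q^3)\|f\|,\tag{22}$$
$$\big\|(Ev)^\top G(Ev')-\langle v,v'\rangle\operatorname{tr}G\big\|_{L^q}=O(q^6)\|G\|_F.\tag{23}$$
For (23), write $\xi=Ev$ and $\xi'=Ev'$, and reveal the rows of $E$ in order. The martingale differences are
$$G_{aa}(\xi_a\xi_a'-\mathbb E\xi_a\xi'_a)+\sum_{b<a}(G_{ab}\xi_a\xi_b'+G_{ba}\xi_b\xi_a'),$$
and (22) bounds each of them.

Similarly, a centred sum of $n$ independent products, each of at most four variables of the form $(Ev)_a$, has $L^q$ norm $O(q^9\sqrt n)$. Any variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$.

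**(R1).** For each set of at most $4m$ genes, fix an orthonormal basis of the span of the corresponding $h_j$. Apply the moment bounds with $q=20mL$ to all tuples of basis vectors. The main terms in (R1) are exactly the expectations. Take a union bound over $m$, the sets, the tuples and the rows.

Passing from basis vectors to arbitrary unit vectors costs a factor of at most $(4m)^2$. Since $O(m^2(mL)^9)\le\lambda_m$ for large $N$, (R1) holds with probability $1-O(N^{-3})$.

**(R2) and (4).** Since $|U_l|\le K$, the genes can be split into $K$ classes so that the sets $J_l$ within each class are disjoint. Within a class the columns $R_l$ are independent, also jointly over the views. The moment bounds with $q=20L$ give deviations $O(L^9N^{-1/2})$ from the expectations, with probability $1-O(N^{-3})$. These expectations are the main terms in (R2) and (4).

**(R3)(a).** We use the following observation. Suppose that each of at most $N$ adapted events has conditional probability at most $1/N$ given the past. The number $n$ of events that occur then satisfies $\mathbb Ee^n\le e^2$, so
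$$\mathbb P(n\ge\sqrt N)\le e^{2-\sqrt N}.\tag{24}$$

For fixed $G$ with $\|G\|_F=1$, (23) shows that a given gene violates (a), with $\lambda_1/2$ in place of $\lambda_1$, with probability at most $1/N$. Apply (24) in each class. Then take a union bound over a $1/N$-net of such matrices, which has size at most $(3N)^{k^2}=e^{o(\sqrt N)}$. On (R1) we have $\|R_l\|^2\le2k$, so the bound extends from the net to all $G$.

**(R3)(b).** Fix $G$ with $\|G\|=1$, and order the genes of one class. For a gene $l$ in this class, partition the coordinates of $\mathbb R^N$ into three sets: $J_l$, the union $J^+$ of the supports of the later genes in the class, and the remainder $J^-$. Split $v=v^0+v^++v^-$ accordingly.

If $v\perp r_l$, then $v^0$ lies in a fixed subspace of dimension at most $\Delta$ that is orthogonal to $r_l$. Apply (23) to an orthonormal basis of this subspace. Except with probability $1/N$,
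$$|R_l^\top GEv^0|=O(L^6\sqrt k)\,\|v^0\|\quad\text{for all such }v^0 .$$
These exceptional events are independent within the class.

For each set of $m$ genes, project the span of the corresponding $h_j$ onto $J^+$ and onto $J^-$, and fix orthonormal bases of the two images. The column $R_l$ is independent of the columns of $E$ in $J^\pm$. Condition on those columns and apply (22) with $q=20mL$. Except with conditional probability $1/N$,
$$|R_l^\top GEw|=O((mL)^3)\,\|Ew\|$$
for all $m$, all sets and all basis vectors $w$. The exceptional events for $J^-$ are adapted when the blocks $J_l$ are revealed in increasing order. Those for $J^+$ are adapted in decreasing order. So (24) applies to each of the three families of events.

By (22) and a union bound, with probability $1-O(N^{-3})$ all these basis vectors satisfy $\|Ew\|=O((mL)^2\sqrt k)$. This event does not involve $G$. Summing over the bases proves (b), with $\lambda_m/2$ in place of $\lambda_m$, for all but $3K\sqrt N$ genes. A $1/N$-net in operator norm extends this to all $G$, because (R1) gives $\|R_l\|\le\sqrt{2k}$ and $\|Ev\|\le\lambda_m\sqrt k\|v\|$.

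**(R3)(c).** Here $v$ is unbounded, so a net over $G$ does not suffice. This is the only step that uses the Gaussian noise.

There are $\rho$ sets of genes such that, whenever $|T|\le2K$ and $l\notin T$, one of the sets contains $l$ and misses $T$. Indeed, independent uniformly random subsets fail to have this property with probability at most $N^{2K+2}(1-2^{-2K-1})^\rho<1$. Intersect these sets with the $K$ classes, and fix one resulting set $\mathcal P$.

For a projection $G$ of rank $\rho$, call $l\in\mathcal P$ *bad* if
$$\operatorname{dist}(GR_l,\operatorname{span}GZ_T)<1\quad\text{for some }T\text{ with }|T|\le2K\text{ and }T\cap\mathcal P=\emptyset .$$
Every gene that violates (c) is bad for some $\mathcal P$. So it suffices to show that, with high probability, no $G$ has $\sqrt N$ or more bad genes in $\mathcal P$.

The vectors $r_l$, $l\in\mathcal P$, are orthonormal and are orthogonal to every $h_j$ with $j\notin\mathcal P$. Condition on the sources and on the restriction of the Gaussian noise matrix to the orthogonal complement of these $r_l$. The columns $Z_j$, $j\notin\mathcal P$, are now fixed. The columns $R_l$, $l\in\mathcal P$, are independent Gaussian vectors with covariance $\frac{\sigma^2}{1+\sigma^2}I$.

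Fix $G$ and $T$. The distance above is the norm of a shifted isotropic Gaussian vector of dimension at least $\rho-2K$. Multiplying its maximal density by the volume of the unit ball shows that the distance is below $1$ with probability at most $e^{-\rho}$, for large $N$. After a union bound over $T$, each gene is bad with probability at most $1/N$.

To make this uniform in $G$, draw conditionally independent copies $R_l'$. For any fixed $G$, at most one copy is bad with probability at least $1/2$. The probability that we want to bound is therefore at most twice the probability that some $G$ has at least $\sqrt N$ bad originals and at most one bad copy.

Condition on the unordered pairs $\{R_l,R_l'\}$. The roles within the pairs are independent and uniform. For a fixed pattern of bad and non-bad vectors, the required imbalance has probability at most $(N+1)2^{1-\sqrt N}$.

It remains to count patterns. A vector $z$ is bad exactly when, for some admissible $T$, the Gram determinant of $(Gz,GZ_T)$ is smaller than that of $GZ_T$, where the empty determinant is $1$. These are $N^{O(1)}$ polynomial inequalities of degree $O(1)$ in the $k^2$ entries of $G$. They produce $e^{O(k^2L)}=e^{o(\sqrt N)}$ patterns. A union bound over the patterns and over the $K\rho$ sets $\mathcal P$ proves (c) with at most $K\rho\sqrt N$ exceptions.

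The total number of exceptions in (R3) is at most $K(4+\rho)\sqrt N\le N^{3/4}$. The total failure probability is $O(N^{-3})$, which is below $N^{-2}$ for large $N$. ∎
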